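# On Nonparametric Variance Estimation for Inhomogeneous Gibbs Point Processes With an Unknown Finite-Range Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variance estimation for sums of local statistics, including second-order statistics, computed from one realization of a planar Gibbs point process on a square window $W$. The trend belongs to a known class satisfying an entropy bound, such as a log-linear model in arbitrary bounded covariates. The interaction is translation invariant, with known upper bounds on its size and range. It may be of any order and need not be continuous. If the influence of boundary conditions decays exponentially, we estimate the variance per unit area with error $|W|^{-1/2}$, up to logarithmic factors. This rate cannot be improved even for a Poisson process with one unknown parameter. If the observed process is only polynomially mixing, with exponent above two, a second estimator converges at a slower polynomial rate, without uniqueness of the Gibbs measure. Both estimators are based on least squares; we do not give an efficient algorithm for them.

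**Keywords:** Gibbs point processes; Minimax rates; Second-order statistics; Variance estimation

## 1. INTRODUCTION

Suppose that a planar point process $N$ is observed on a square $W$ of area $|W|$. A standard description of interacting events in a heterogeneous environment is a Gibbs process with conditional intensity

$$\lambda(u,x)=\rho(u)\,\kappa(x-u). \tag{1}$$

Here $u$ is a location, $x$ is the configuration of the other events, $\rho$ is the trend and $\kappa$ is the interaction (Møller and Waagepetersen 2004). Inference is usually based on sums of local contributions, such as estimating functions or second-order statistics

$$T=\sum_{u,v\in N\cap W}^{\neq}f(u,v). \tag{2}$$

The variance of such a sum is commonly found by simulating a fitted model, so its validity depends on the form chosen for $\kappa$.

For processes that are intensity reweighted stationary (Baddeley, Møller, and Waagepetersen 2000), Guan and Loh (2007) and Guan (2009) showed how to estimate variances without modeling the dependence. Svane, Biscio, and Waagepetersen (2023) gave limit theory for the $K$-function in that setting. Guan (2009, Section 8) pointed out that his methods exclude Gibbs models with a parametric trend, whose intensity generally has no closed form. Approximations to this intensity, such as that of Baddeley and Nair (2012), require the interaction.

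Other methods leave the same gap. Subsampling for nonstationary data needs local means that are nearly constant or that vary in a regular way (Ekström and Sjöstedt-de Luna 2004; Biscio and Waagepetersen 2019). The covariance estimator of Coeurjolly and Rubak (2013) applies to innovations of a correctly specified Gibbs model. The resampling scheme of Levina and Bickel (2006) assumes stationarity.

In this paper we treat model (1) with any bounded measurable interaction of bounded range, the two bounds being known. The trend lies in a known parametric or semiparametric class, and the covariates need be neither smooth nor stationary. Under exponential decay of boundary influence, we estimate $\operatorname{var}(T)/|W|$ at the rate $|W|^{-1/2}$, up to logarithmic factors. Thus ignorance of the interaction costs at most a power of $\log|W|$. Under polynomial mixing of the observed process alone, we obtain a slower polynomial rate. To our knowledge, no consistent variance estimator was previously available for this model.

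The obstacle is that each local mean depends on the unknown interaction and on the whole surrounding trend surface. Our main step shows that the set of all possible vectors of local means is too small to fit noise, although the set of interactions is not even totally bounded. To prove this, we sample a Gibbs distribution by choosing among a few random candidate configurations in each cell. The sampler sees $\kappa$ only through a short table, and the same table serves at every location.

The sampler is a version of the pool construction of Neal (2003), and its convergence proof resembles those for particle Gibbs samplers (Andrieu, Lee, and Vihola 2018). Friedrich et al. (2022) used random discretizations to simulate repulsive Gibbs processes. What is new here is the use of such a sampler to bound the statistical complexity of the model.

Section 2 specifies the model. Sections 3 and 4 treat statistics on a small set $B$ and on the whole window, respectively. Section 5 gives applications, and Section 6 contains a discussion. All proofs are in the Appendix.

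## 2. THEORETICAL BACKGROUND

### 2.1 Gibbs Processes With a Trend

Take the known bound on the interaction range as the unit of length. For $k\in\mathbb Z^2$, define the cell $C_k=k+[0,1)^2$. Let $\Lambda(k,j)$ be the union of the cells $C_l$ with $\|l-k\|_\infty\le j$. Put $I=\{1,\dots,n\}^2$ and $W=\bigcup_{k\in I}C_k$, so that $|W|=n^2$.

Fix a known $\gamma>0$. Let $\mathcal K$ be the set of all measurable functions $\kappa$ from configurations to $[0,\gamma]$ that depend only on the points within distance one of the origin and satisfy the usual consistency relation

$$\kappa(x-u)\,\kappa\{(x\cup\{u\})-v\}=\kappa(x-v)\,\kappa\{(x\cup\{v\})-u\}.$$

After rescaling, this class includes the Strauss, hard-core, area-interaction and saturation models.

For $x=\{u_1,\dots,u_p\}$ and a configuration $y$ disjoint from $x$, define

$$h(x\mid y)=\prod_{i=1}^p\gamma^{-1}\kappa\{(y\cup\{u_1,\dots,u_{i-1}\})-u_i\}.$$

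The product does not depend on the order of the points, and

$$0\le h\le 1,\qquad h(\emptyset\mid y)=1,\qquad h(x\cup x'\mid y)=h(x'\mid y)\,h(x\mid x'\cup y). \tag{3}$$

Let $\Pi_\Lambda$ be the law of a Poisson process of intensity $\gamma$ on a bounded Borel set $\Lambda$. We call $N$ a Gibbs process with trend $\rho$ and interaction $\kappa$ if, for every such $\Lambda$, the conditional law of $N\cap\Lambda$ given $N\setminus\Lambda=y$ is

$$P^{\rho,\kappa}_\Lambda(dx\mid y)\ \propto\ h(x\mid y)\prod_{u\in x}\rho(u)\ \Pi_\Lambda(dx). \tag{4}$$

Several processes may share the same $(\rho,\kappa)$.

The trend is an unknown member of a known class $\mathcal R$ of measurable functions on $\mathbb R^2$, which may depend on $n$. Let $\mathcal N(\delta,\mathcal R)$ be the smallest size of a $\delta$-net of $\mathcal R$ in the supremum norm. We assume that, for a constant $c\ge1$,

$$1/c\le\rho\le1\quad(\rho\in\mathcal R),\qquad \log\mathcal N(\delta,\mathcal R)\le c\,\delta^{-2}\quad(\delta>0). \tag{5}$$

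The upper bound on $\rho$ is a normalization. With that normalization, (5) holds for $\log\rho(u)=\beta^Tz(u)$, where $\beta$ ranges over a bounded set and $z$ is any bounded measurable covariate vector. One may add unknown functions of the individual covariates, and an unknown function of $u/n$ supported in a fixed square, provided that these functions are uniformly bounded and uniformly Lipschitz.

### 2.2 Effect of the Unknown Local Means

We consider statistics $T=\sum_{k\in I}Y_k$ with $Y_k=\xi_k(N)$. Each $\xi_k$ is a known measurable function of the events in $W\cap\Lambda(k,r)$, and

$$|\xi_k(x)|\le c\,[1+\#\{x\cap\Lambda(k,r)\}]^q \tag{6}$$

for fixed integers $r,q\ge1$. The statistic (2) has this form if $f$ is bounded and vanishes for $\|u-v\|>r$. Write

$$\mu_k=EY_k,\qquad V=\operatorname{var}(T)/|W|.$$

For vectors indexed by $I$, let $\langle f,g\rangle=n^{-2}\sum_kf_kg_k$ and $\|f\|^2=\langle f,f\rangle$. Define the shift $(\tau_jg)_k=g_{k+j}$, taken to be zero if $k+j\notin I$. Given a centering vector $m$ and a maximum lag $b$, the usual lag-window estimator (see, e.g., Conley 1999) is

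$$V_b(m)=\sum_{\|j\|_\infty\le b}\langle Y-m,\ \tau_j(Y-m)\rangle. \tag{7}$$

For nonrandom $m$,

$$EV_b(m)-EV_b(\mu)=\sum_{\|j\|_\infty\le b}\langle\mu-m,\ \tau_j(\mu-m)\rangle.$$

When the covariates vary on the scale of the interaction, this bias need not vanish as $W$ grows. We therefore begin by estimating $\mu$.

Throughout, $x_n\lesssim y_n$ means that $x_n\le C(\log n)^Cy_n$ for all $n\ge C$. The constant $C$ depends only on $\gamma,c,q,r$ and the mixing exponent $a$ introduced below. In particular, the bounds are uniform over the trends, covariates and interactions that satisfy the stated conditions.

## 3. VARIANCE ESTIMATION WHEN B IS SMALL

### 3.1 The Proposed Method

Put $A_n=(\log n)^{2q}$ and $L=\lceil\log^2n\rceil$. In computing every estimator, including (7), we clip $\xi_k$, and hence $Y_k$, to $[-A_n,A_n]$. The targets remain those of the unclipped statistic.

We use one of two sets of candidate mean vectors. The first uses small squares with empty boundary:

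$$\mathcal M_1=\left\{\left(\int\xi_k(x)\,P^{\rho,\kappa}_{\Lambda(k,r+L)}(dx\mid\emptyset)\right)_{k\in I}:\ \rho\in\mathcal R,\ \kappa\in\mathcal K\right\}.$$

The second contains every mean vector that the model allows:

$$\mathcal M_2=\left\{(E\xi_k(N'))_{k\in I}:\ N'\text{ is Gibbs for some }\rho\in\mathcal R,\ \kappa\in\mathcal K\right\}.$$

No mixing condition is imposed on the candidate models.

For $\mathcal M=\mathcal M_1$ or $\mathcal M_2$, choose $\hat\mu\in\mathcal M$ such that

$$\|Y-\hat\mu\|^2\le\inf_{m\in\mathcal M}\|Y-m\|^2+1/n. \tag{8}$$

Taking the first such point in a fixed countable dense subset gives a measurable choice. The fit involves no smoothing and no penalty.

Now let $B$ be a fixed bounded set, and let $Y_k$ be the statistic of interest computed on $(B+k)\cap W$. Apply the same procedure to $Y_k^2$, with $2q$ in place of $q$, to obtain $\hat\mu^{(2)}$. We estimate $v_k=\operatorname{var}(Y_k)$ by $\hat v_k=\hat\mu_k^{(2)}-\hat\mu_k^2$.

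### 3.2 Theoretical Justification

We use two conditions on the true process. Each is required for all $k\in\mathbb Z^2$, all integers $j\ge0$ and $t\ge1$, and all measurable functions $\phi$ of the events in $\Lambda(k,j)$ with $|\phi|\le1$. With $\Lambda=\Lambda(k,j+t)$, they are

$$E\,\big|E(\phi\mid N\setminus\Lambda)-E\phi\big|\le(1+j)^2\alpha(t), \tag{9}$$

$$E\,\Big|E(\phi\mid N\setminus\Lambda)-\int\phi\,dP^{\rho,\kappa}_\Lambda(\cdot\mid\emptyset)\Big|\le c\,(1+j)^2e^{-t/c}. \tag{10}$$

Condition (9) is a mixing condition on the observed law alone. It does not require uniqueness of the Gibbs measure.

Condition (10) implies (9) with $\alpha(t)=2ce^{-t/c}$. It follows from exponential weak spatial mixing, which is the same bound required for every boundary configuration. Bounds of that kind have been established by disagreement percolation (Hofer-Temmel and Houdebert 2019) and for repulsive pair potentials below an explicit activity (Michelen and Perkins 2022).

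**Theorem 1.** *Let $N$ be a Gibbs process with $\rho\in\mathcal R$ and $\kappa\in\mathcal K$, and assume (5) and (6).*

*(a) If (10) holds and $\mathcal M=\mathcal M_1$, then*

$$E\|\hat\mu-\mu\|^2+E\|\hat v-v\|^2\lesssim|W|^{-1/2}.$$

*(b) If (9) holds with $\alpha(t)=ct^{-a}$ for some $a>2$, and $\mathcal M=\mathcal M_2$, then*

$$E\|\hat\mu-\mu\|^2+E\|\hat v-v\|^2\lesssim|W|^{-1/96}.$$

These errors are averages over the positions of the block. Taking $Y_k$ to be the number of events in $C_k$ gives an estimator of the intensity integrated over each cell.

## 4. VARIANCE ESTIMATION WHEN B = W

### 4.1 The Proposed Method

We estimate $V$ by $\hat V=V_b(\hat\mu)$. We take $b=L$ when $\mathcal M=\mathcal M_1$, and $b=\lceil n^{1/200}\rceil$ when $\mathcal M=\mathcal M_2$. The same data are used in (7) and (8), and neither choice of $b$ depends on the mixing constants. Covariances between statistics are estimated by polarization.

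### 4.2 Theoretical Justification

**Theorem 2.** *(a) Under the assumptions of Theorem 1(a),*

$$E|\hat V-V|\lesssim|W|^{-1/2}.$$

*(b) Under the assumptions of Theorem 1(b),*

$$E|\hat V-V|\lesssim|W|^{-\min(a-2,\,2)/400}.$$

*(c) In either case, suppose also that $V$ is bounded away from zero and that (9) holds with exponentially decaying $\alpha$. Then $P(\hat V>0)\to1$, and*

$$(T-ET)\big/(|W|\hat V)^{1/2}$$

*converges in distribution to a standard normal variable.*

The exponents in Theorems 1(b) and 2(b) have not been optimized. The exponent $1/2$ is the best possible, for both $V$ and $\mu$. To state this, note that constant interactions give Poisson processes, which satisfy (10).

**Theorem 3.** *Assume (5). Let the suprema below be over the Poisson processes in the model, and the infima over all estimators based on $N\cap W$. There is a $C$ such that the following hold for all large $n$.*

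*(a) If $T$ is the number of events in $W$, or is (2) with $f(u,v)=\mathbf 1(\|u-v\|\le1)$, then*

$$\inf_{\tilde V}\sup E|\tilde V-V|\ge C^{-1}|W|^{-1/2},$$

*even if $\mathcal R$ consists of a single trend.*

*(b) Let $Y_k$ be the number of events in $C_k$. Suppose that $\mathcal R$ contains $u\mapsto f(u/n)$ for every 1-Lipschitz $f:\mathbb R^2\to[1/2,1]$ that equals $3/4$ outside $[0,2]^2$. Then*

$$\inf_{\tilde\mu}\sup E\|\tilde\mu-\mu\|^2\ge C^{-1}|W|^{-1/2}.$$

## 5. APPLICATIONS

### 5.1 Standard Errors for Working Models

Suppose that a parameter $\theta$ is fitted by Poisson likelihood, or by pseudolikelihood with a convenient but possibly wrong interaction. At the pseudo-true value $\theta_n$, the total score has mean zero, but its local contributions generally do not. A sandwich formula needs the variance of this score. The same issue arises for the empirical $K$-function with a fitted intensity, whose linearization involves a second-order statistic and the Poisson score (Guan 2009, Section 2.2). Our estimators can be evaluated at the fitted parameter.

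**Corollary 1.** *Suppose that $\xi_k(\cdot\,;\theta)$ satisfies (6) for every $\theta$, and that*

$$|\xi_k(x;\theta)-\xi_k(x;\theta')|\le c\,[1+\#\{x\cap\Lambda(k,r)\}]^q\,\|\theta-\theta'\|.$$

*Let $V$ refer to a nonrandom $\theta_n$, and compute $\hat V$ at an estimator $\hat\theta=\theta_n+O_P(|W|^{-1/2})$. Under the respective assumptions, the rates in Theorem 2(a) and (b) hold in probability.*

### 5.2 Processes Generated From a Latent Pattern

The observed pattern need not itself be Gibbs. Let $X$ be an unobserved Gibbs process whose points carry independent uniform marks. Suppose that we observe

$$Y_k=\xi\{(X-k)\cap\Lambda(0,r)\},\qquad k\in I,$$

where $r$ is known and $\xi$ is an *unknown* measurable function of the marked configuration. Define $\mathcal M_3$ in the same way as $\mathcal M_1$, with marks attached, and with $\xi$ also ranging over all such functions bounded in absolute value by $A_n$.

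**Theorem 4.** *Suppose that $X$ has trend in $\mathcal R$ and interaction in $\mathcal K$, that (5) holds, and that $X$ satisfies (10). Assume that $E\exp(|Y_k|^{1/q}/c)\le c$ for all $k$. With $\mathcal M=\mathcal M_3$ and $b=L$,*

$$E\|\hat\mu-\mu\|^2+E|\hat V-V|\lesssim|W|^{-1/2}.$$

Examples are counts and close-pair counts for Matérn hard-core processes of types I and II with inhomogeneous Poisson proposals. Others are the same statistics for Neyman–Scott processes with inhomogeneous parents, Poisson cluster sizes and an unknown dispersal law supported in a known disc. For pair counts, the pattern must be observed in a fixed margin around $W$. The estimator does not need to know which mechanism produced the data.

## 6. DISCUSSION

For intensity reweighted stationary processes, reweighting turns different blocks into replicates. For the Gibbs processes considered here, replicates turn out to be unnecessary. Translation invariance of the interaction restricts the local means enough for least squares to recover them, and this requires no accurate estimate of the interaction itself.

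The results concern statistical accuracy rather than computation. For log-linear trends, Section A.7 replaces $\mathcal M_1$ by the convex hull of an explicit list of at most $\exp\{C(\log n)^C\}$ vectors. That list is too long for practical use, and a polynomial-time method with the same rate remains to be found. We also do not know whether exponential decay in (9), without (10), suffices for the rate $|W|^{-1/2}$.

## APPENDIX: PROOFS

### A.1 Preliminaries

Throughout, $n$ is large. The conditional intensity is at most $\gamma$. By the Georgii–Nguyen–Zessin formula (Møller and Waagepetersen 2004), the $p$th factorial moment of the number of events in a set $A$ is therefore at most $(\gamma|A|)^p$. Hence

$$E\,2^{\#(N\cap A)}\le e^{\gamma|A|}. \tag{11}$$

The same bound holds under each law (4).

By (6) and (11), clipping changes each $Y_k$ by less than any power of $1/n$ in $L^2$. It thus changes $\mu$ and $V$ by less than any power of $1/n$. Since $A_n\lesssim1$, we may divide by $A_n$ and assume in Sections A.1–A.4 that $|\xi_k|\le1$.

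Put $\varepsilon=Y-\mu$. For a nonrandom set $\mathcal G\subset[-1,1]^I$, define its width by

$$\mathsf w(\mathcal G)=\max_{j\in\mathbb Z^2}E\sup_{g\in\mathcal G}|\langle\varepsilon,\tau_jg\rangle|.$$

Taking the convex hull does not change the width.

**Lemma 1.** *Assume (9). If $\log\mathcal N(\delta,\mathcal G)\le H+D^2\delta^{-2}$ for all $\delta>0$, then for every integer $1\le t\le n/2$,*

$$\mathsf w(\mathcal G)\lesssim\alpha(t)+\frac tn\,(1+\sqrt H+D).$$

*Proof.* Shifts do not increase distances in the supremum norm, so it suffices to treat $j=0$. Put $p=2r+t+1$. Split $I$ into $p^2$ residue classes modulo $p$, each with at most $4n^2/p^2$ elements, and order each class.

Let $\mathcal F_k$ be generated by the $Y_l$ that precede $k$ in its class. These variables are functions of $N\setminus\Lambda(k,r+t)$. Write $\varepsilon=d+e$, where

$$d_k=Y_k-E(Y_k\mid\mathcal F_k),\qquad e_k=E(Y_k\mid\mathcal F_k)-\mu_k.$$

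By (9), $E\sup_g|\langle e,g\rangle|\le(1+r)^2\alpha(t)$.

Within each class, the $d_k$ are martingale differences with conditional range at most two. Hoeffding's lemma within classes and Hölder's inequality across classes give

$$E\exp(z\langle d,g\rangle)\le\exp\{z^2(2p\|g\|_\infty/n)^2/2\}$$

for all real $z$ and all vectors $g$.

Apply Dudley's entropy bound for sub-Gaussian processes (van der Vaart and Wellner 1996, Corollary 2.2.8) to a minimal $1/n$-net of $\mathcal G$. Since $|d_k|\le2$, passing to the net costs at most $2/n$. We obtain

$$E\sup_g|\langle d,g\rangle|\le C\frac pn\,(1+\sqrt H+D\log n).\qquad\square$$

### A.2 Sampling From Random Candidates

Let $\Lambda$ be a square of $s$ cells. Fix $\rho$, $\kappa$ and a boundary configuration $y$, and put

$$Q(x)=h(x\mid y)\prod_{u\in x}\rho(u).$$

Starting from a configuration $x$ with $Q(x)>0$, one *step* is defined as follows.

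1. In each cell, draw $M$ independent Poisson configurations of intensity $\gamma$, independently across cells. Give these *candidates* the labels $1,\dots,M$.
2. Give the label $0$ to the present contents of the cell.
3. Choose a label vector in $\{0,\dots,M\}^s$ with probability proportional to $Q$ of the configuration that it describes. Output that configuration.

The output again has $Q>0$.

**Lemma 2.** *(a) A step preserves $P^{\rho,\kappa}_\Lambda(\cdot\mid y)$.*

*(b) Condition on $x$ and the candidates, and suppose that every cell has at least $m_0\ge1$ empty candidates. The probability that some label $0$ is chosen is at most $s/(1+m_0)$. Given that none is chosen, the labels have the law proportional to $Q$ on $\{1,\dots,M\}^s$, which does not depend on $x$.*

*Proof.* (a) Let $x$ have the stated law. In each cell, insert its contents at a uniformly random position among the candidates. This relabeling does not affect the law of the output.

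The resulting lists and the vector $i$ of positions have joint density proportional to $Q(x(i))$, where $x(i)$ is the configuration read from the lists at $i$. The reference measure is a product of Poisson laws and counting measure. A step redraws $i$ from its conditional law given the lists, and so preserves the law of $x(i)$.

(b) Fix a cell and condition on the labels of all other cells. Let $x'$ be the configuration that they describe. By (3) and $\rho\le1$, every choice in the fixed cell has weight at most $Q(x')$. Every empty choice has weight exactly $Q(x')$. Label $0$ therefore has conditional probability at most $1/(1+m_0)$. Sum over the cells. The last assertion follows from the definition of a step. $\square$

The number of empty candidates in a cell is binomial with parameters $M$ and $e^{-\gamma}$. Chernoff's bound gives

$$P(\text{a given cell has fewer than }Me^{-\gamma}/2\text{ empty candidates})\le\exp(-Me^{-\gamma}/8). \tag{12}$$

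We also need to know how the law of the labels depends on the weights.

**Lemma 3.** *Consider at most $(M+1)^s$ labeled configurations, each with at most $U$ points. Give each the weight $\prod_{u\in x}\rho(u)$ times a product of at most $s$ factors in $[0,1]$. Suppose that some empty configuration has all its factors equal to one. Normalize the weights to a probability vector.*

*(a) Rounding the factors down to multiples of $\eta$, where $1/\eta$ is an integer, changes this vector by at most $2s\eta(M+1)^s$ in $\ell^1$.*

*(b) Replacing $\rho\in\mathcal R$ by $\rho'\in\mathcal R$ changes it by at most $4cU\|\rho-\rho'\|_\infty$ in $\ell^1$.*

*Proof.* In (a), each weight changes by at most $s\eta$, and the total weight is at least one before and after rounding.

In (b), put $\delta=\|\rho-\rho'\|_\infty$. By (5), each weight is multiplied by a number between $e^{-cU\delta}$ and $e^{cU\delta}$. Each probability is therefore multiplied by at least $e^{-2cU\delta}$. The $\ell^1$ distance is at most $2(1-e^{-2cU\delta})\le4cU\delta$. $\square$

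### A.3 The Widths of the Sets of Means

**Proposition 1.** *Under the assumptions of Theorem 1(a), $\mathsf w(\mathcal M_1)\lesssim1/n$.*

*Proof.* Let $\Lambda_0=\Lambda(0,r+L)$, which has $s=(2r+2L+1)^2$ cells, and put $M=\lceil4e^\gamma s\rceil$. Let $\omega$ consist of the candidates for $L$ successive steps on $\Lambda_0$, drawn independently of $N$. Let $\Omega_0$ be the event that every cell has at least $2s$ empty candidates at every step. By (12), $P(\Omega_0^c)\le Lse^{-s/2}$.

*Convergence of the chain.* Fix any $(\rho,\kappa)\in\mathcal R\times\mathcal K$ and $k\in I$. Translating $P^{\rho,\kappa}_{\Lambda(k,r+L)}(\cdot\mid\emptyset)$ to $\Lambda_0$ gives the weight

$$Q_k(x)=h(x\mid\emptyset)\prod_{u\in x}\rho(u+k).$$

Run $L$ steps with this weight, starting from the empty configuration. We use the same $\omega$ for every $k$, $\rho$ and $\kappa$.

With probability at least $1/2$, a given step has at least $2s$ empty candidates in each cell. In that case, Lemma 2(b) shows that the law of the output dominates one half of a law that does not depend on the input. After averaging over the candidates, the transition kernel thus dominates a fixed measure of mass at least $1/4$.

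By Lemma 2(a) and Doeblin's coupling, the output after $L$ steps is within $(3/4)^L$ of its target in total variation. This bound holds for every $\kappa\in\mathcal K$.

*Reduction to a table.* Number the cells, and let $x_i$ be the contents of cell $i$. By (3),

$$h(x\mid\emptyset)=\prod_{i=1}^sh(x_i\mid x_1\cup\dots\cup x_{i-1}).$$

Each factor involves at most nine cells. Given $\omega$, a cell can hold only one of $LM+1$ labeled configurations during the run. Thus $\kappa$ enters the run only through a table of at most $s(LM+1)^9$ numbers in $[0,1]$. The table does not depend on $k$, and its entries with $x_i$ empty equal one.

Put $1/\eta=nLs(M+1)^s$. Consider all tables $w$ whose entries are multiples of $\eta$ in $[0,1]$ and equal one when $x_i$ is empty. The logarithm of their number is at most

$$H=s(LM+1)^9\log(1+1/\eta)\lesssim1.$$

For $\omega\in\Omega_0$, the run is well defined for each such table, because an empty configuration of weight one is available at each step. Let $g_k(\omega,\rho,w)$ be the conditional mean, given $\omega$, of $\xi_k$ evaluated at the output translated by $k$. Let $\mathcal G_\omega$ be the set of vectors $g(\omega,\rho,w)$ as $\rho$ and $w$ vary.

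Let $U$ be the total number of points in $\omega$, so that $EU=\gamma LMs\lesssim1$. Applying Lemma 3(b) at each step shows that $g$ is $4cLU$-Lipschitz in $\rho$. By (5),

$$\log\mathcal N(\delta,\mathcal G_\omega)\le H+c(4cLU)^2\delta^{-2}. \tag{13}$$

*Averaging.* Let $m\in\mathcal M_1$ correspond to $(\rho,\kappa)$, and let $w(\omega,\kappa)$ be its rounded table. By Lemma 3(a), rounding changes the conditional mean after $L$ steps by at most $2/n$. Combining the bounds above,

$$m_k=E_\omega\big[\mathbf 1_{\Omega_0}\,g_k\{\omega,\rho,w(\omega,\kappa)\}\big]+O(1/n), \tag{14}$$

uniformly in $k$, $\rho$ and $\kappa$. Therefore

$$\sup_{m\in\mathcal M_1}|\langle\varepsilon,\tau_jm\rangle|\le E_\omega\Big[\mathbf 1_{\Omega_0}\sup_{g\in\mathcal G_\omega}|\langle\varepsilon,\tau_jg\rangle|\Big]+O(1/n).$$

Take expectations over $N$. For each fixed $\omega$, apply Lemma 1 with $t=L$ and the bound (13). Since $\alpha(L)=O(1/n)$ and $EU\lesssim1$, the result follows. $\square$

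**Proposition 2.** *Under the assumptions of Theorem 1(b), $\mathsf w(\mathcal M_2)\lesssim n^{-1/48}$.*

*Proof.* Put $\ell=\lfloor n^{1/16}\rfloor$, $s=\ell^2$ and $M=\ell^3$. Cover $W$ by $\lceil n/\ell\rceil^2$ disjoint tiles of $\ell\times\ell$ cells. Call $k\in I$ *inner* if $\Lambda(k,r)$ lies in one tile. The other indices form a fraction $O(1/\ell)$ of $I$, and so contribute $O(1/\ell)$ to the width.

Let $\omega$ consist of the candidates for one step on one tile, and translate the same candidates to every tile. Let $\Omega_0$ be the event that every cell has at least $Me^{-\gamma}/2$ empty candidates. By (12), $P(\Omega_0^c)=O(1/\ell)$.

Let $N'$ be any Gibbs process in the model, independent of $\omega$. In each tile $\Lambda$ separately, apply one step to $N'\cap\Lambda$, with boundary $y=N'\setminus\Lambda$. By Lemma 2(a), the output has the law of $N'\cap\Lambda$. On $\Omega_0$, Lemma 2(b) shows that the probability of using a label $0$ in this tile is $O(s/M)=O(1/\ell)$.

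Call the outermost layer of cells in the tile its *rim*. Condition on $N'$, on $\omega\in\Omega_0$, on no label $0$ being used, and on the rim labels $\iota$. Let $x_\iota$ be the resulting rim configuration. By (3) and the range bound, the remaining labels have probabilities proportional to

$$h(x\mid x_\iota)\prod_{u\in x}\rho(u),$$

where $x$ is the configuration that they describe. This law depends on neither the input configuration nor $y$.

As in Proposition 1, $\kappa$ enters these laws through one table, common to all tiles and all $\iota$, with at most $sM^9$ entries. Round it with $1/\eta=ns(M+1)^s$. By Lemma 3(a), this changes the conditional means by at most $2/n$.

For $\omega\in\Omega_0$, let $\mathcal G_\omega$ consist of the vectors of conditional means of the $\xi_k$ obtained from any trend, any rounded table, and any choice of rim labels in each tile. Set the coordinates that are not inner to zero.

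Averaging over the rim labels gives a convex combination within each tile. Taking the product of the averaging weights over the tiles gives a member of the convex hull of $\mathcal G_\omega$. Hence, on inner indices, every $m\in\mathcal M_2$ has the form

$$m=E_\omega[\mathbf 1_{\Omega_0}\,\bar g_\omega]+O(1/\ell),\qquad\bar g_\omega\in\operatorname{conv}(\mathcal G_\omega),$$

with an error that is uniform over the coordinates.

The logarithm of the number of tables is at most $sM^9\log(1+1/\eta)\lesssim\ell^{31}\le n^2/\ell$. The logarithm of the number of rim choices is at most $4\ell\lceil n/\ell\rceil^2\log M\lesssim n^2/\ell$. By Lemma 3(b), Lemma 1 applies to $\mathcal G_\omega$ with

$$H\lesssim n^2/\ell,\qquad E_\omega D=O(sM)=O(\ell^5).$$

Take $t=\lceil\ell^{1/6}\rceil$ and average over $\omega$. This gives

$$\mathsf w(\mathcal M_2)\lesssim\ell^{-1}+t^{-a}+t\ell^{-1/2}\lesssim\ell^{-1/3}\lesssim n^{-1/48}.\qquad\square$$

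### A.4 Proofs of Theorems 1 and 2

Put $\Delta_n=1/n$ in case (a) and $\Delta_n=n^{-1/48}$ in case (b). The propositions give $\mathsf w(\mathcal M)\lesssim\Delta_n$. Lemma 1, with $H=D=0$ and the same choices of $t$, gives $\mathsf w(\{\mu\})\lesssim\Delta_n$.

*Proof of Theorem 1.* Expanding (8) shows that, for every $m\in\mathcal M$,

$$\|\hat\mu-\mu\|^2\le\|m-\mu\|^2+4\sup_{g\in\mathcal M}|\langle\varepsilon,g\rangle|+1/n. \tag{15}$$

In case (a), take the member of $\mathcal M_1$ given by the true $(\rho,\kappa)$. By (10), it is within $O(e^{-L/c})$ of $\mu$ in every coordinate. In case (b), take $m=\mu$. In both cases, $E\|\hat\mu-\mu\|^2\lesssim\Delta_n$.

The same argument applies to $Y_k^2$. The bound for $\hat v$ follows because $|\hat\mu_k^2-\mu_k^2|\lesssim|\hat\mu_k-\mu_k|$. $\square$

*Proof of Theorem 2(a) and (b).* With $\delta=\hat\mu-\mu$, we have

$$\hat V-V_b(\mu)=\sum_{\|j\|_\infty\le b}\big\{\langle\delta,\tau_j\delta\rangle-2\langle\varepsilon,\tau_j\delta\rangle\big\}. \tag{16}$$

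Here $|\langle\delta,\tau_j\delta\rangle|\le\|\delta\|^2$, and $E|\langle\varepsilon,\tau_j\delta\rangle|\le\mathsf w(\mathcal M)+\mathsf w(\{\mu\})$. Hence

$$E|\hat V-V_b(\mu)|\lesssim b^2\Delta_n.$$

If $\|k-l\|_\infty=p\ge2r+2$, then (9) gives

$$|\operatorname{cov}(Y_k,Y_l)|\le(1+r)^2\alpha(p-2r-1). \tag{17}$$

It follows that $|EV_b(\mu)-V|\le C\sum_{p>b}p\,\alpha(p-2r-1)$.

Next, write $V_b(\mu)=n^{-2}\sum_kZ_k$, where

$$Z_k=\varepsilon_k\sum_{l\in I:\ \|l-k\|_\infty\le b}\varepsilon_l.$$

The variable $Z_k$ is bounded by $Cb^2$ and depends only on the events in $\Lambda(k,b+r)$. For $p=\|k-l\|_\infty\le4(b+r+1)$, use $|\operatorname{cov}(Z_k,Z_l)|\le Cb^4$. For larger $p$, (9) gives the bound $Cb^6\alpha(\lfloor p/2\rfloor)$. Since $\sum_pp\,\alpha(p)<\infty$, we obtain $\operatorname{var}\{V_b(\mu)\}\le Cb^6/n^2$.

Altogether,

$$E|\hat V-V|\lesssim b^2\Delta_n+\frac{b^3}{n}+\sum_{p>b}p\,\alpha(p-2r-1).$$

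In case (a), the right side is $\lesssim1/n$. In case (b), it is $\lesssim n^{-1/100}+n^{-(a-2)/200}$. $\square$

*Proof of Theorem 2(c).* After the rescaling of Section A.1, we have $1/V\lesssim1$. Cover $W$ by disjoint square tiles of cells with odd side $\ell\asymp n^{1/4}$. For each tile $G$, let $T_G$ be the sum of the $Y_k$ with $k\in I$ and $\Lambda(k,r+L)\subset G$.

There are $O(n^2L/\ell)$ omitted indices. By (17), their sum has variance $O(n^2L/\ell)=o(n^2V)$.

Each $T_G$ depends on a square lying $L$ cells inside $G$, while the other tile sums depend on $N\setminus G$. Apply (9) to one tile at a time. The characteristic function of $\sum_GT_G$ then differs from the product of the individual characteristic functions by $O\{n^2\alpha(L)\}=o(1)$, uniformly in its argument.

The covariances between distinct tile sums are also smaller than any power of $1/n$. Hence $\sum_G\operatorname{var}(T_G)=n^2V\{1+o(1)\}$. Since $|T_G|\le\ell^2=o(n\sqrt V)$, Lindeberg's theorem applies to independent copies of the $T_G$. Thus $(T-ET)/(n\sqrt V)$ is asymptotically standard normal. Finally, $\hat V/V\to1$ in probability by (a) or (b). $\square$

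### A.5 Proof of Theorem 3

The Kullback–Leibler divergence between Poisson processes on $W$ with intensities $\lambda'$ and $\lambda$ is at most $\int_W(\lambda'-\lambda)^2/\lambda$.

(a) Fix $\rho\in\mathcal R$, and take $\kappa$ equal to the constant $z$, where $z=\gamma/2$ or $z=(1+1/n)\gamma/2$. The divergence between the two processes is bounded.

For the count, $V=za_1$. For the pair count, $V=z^2a_2+z^3a_3$. The coefficients do not depend on $z$, $a_3$ is nonnegative, and $a_1$ and $a_2$ are bounded away from zero by (5). The two values of $V$ therefore differ by at least $C^{-1}/n$. Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2) gives the result.

(b) Take $\kappa\equiv\gamma$ and $\ell=\lfloor\sqrt n\rfloor$. Place $\lfloor n/\ell\rfloor^2\asymp n$ disjoint squares of $\ell\times\ell$ cells in $W$. On each square $G$, put

$$\rho(u)=3/4\pm\operatorname{dist}(u,\partial G)/(4n),$$

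and put $\rho=3/4$ elsewhere. Every choice of signs gives a member of $\mathcal R$.

Changing one sign gives divergence $O(\ell^4/n^2)=O(1)$. It changes $\mu$ only on that square, by squared norm at least $C^{-1}\ell^4/n^4\asymp n^{-2}$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives a lower bound of order $n\cdot n^{-2}=|W|^{-1/2}$. $\square$

### A.6 Proofs for Section 5

*Proof of Corollary 1.* Clipping is 1-Lipschitz. By (11), replacing $\theta_n$ by $\hat\theta$ moves $Y$ by $O_P(1/n)$ in the norm $\|\cdot\|$. It also moves the mean vector of each candidate model by $O_P(1/n)$, uniformly over the candidates.

The fitted vector is therefore within $O_P(1/n)$ of a member of the original set $\mathcal M$ that satisfies (8) with tolerance $O_P(A_n/n)$. This tolerance affects only the last term of (15), so the bounds obtained from (15) and (16) hold in probability for that member. The two displacements change (7) by $O_P(b^2A_n/n)$, which is within the stated rates. $\square$

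*Proof of Theorem 4.* The moment assumption again makes clipping negligible. Condition (10) extends to the marked process by integrating out the marks. Lemmas 2 and 3 are unchanged when the candidates carry independent marks.

In the proof of Proposition 1, the unknown $\xi$ enters only through its values on at most $(LM+1)^{(2r+1)^2}$ labeled configurations. These values do not depend on $k$. After dividing by $A_n$, record them in a second table, rounded to multiples of $1/n$. This adds $O(1/n)$ to the error in (14) and leaves $H\lesssim1$. Hence $\mathsf w(\mathcal M_3)\lesssim1/n$.

By (10), the true trend, interaction and clipped $\xi$ give a member of $\mathcal M_3$ within $O(e^{-L/c})$ of $\mu$. The arguments for case (a) in Section A.4 now apply. $\square$

### A.7 A Finite Version of the First Estimator

Suppose that $\mathcal R$ has an $n^{-2}$-net of size at most $n^C$, as log-linear classes do. Draw $n$ independent copies of the candidates $\omega$ of Proposition 1, independently of $N$. For each copy in $\Omega_0$, list the vectors $g(\omega,\rho,w)$ with $\rho$ in the net and $w$ a rounded table. Add the zero vector.

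The logarithm of the length of this list is $\lesssim1$. Under the assumptions of Theorem 1(a), Lemma 1 therefore shows that its convex hull has width $\lesssim1/n$.

For each copy, select the vector given by the true rounded table and the net point nearest the true trend, or zero if $\omega\notin\Omega_0$. The $n$ selected vectors are independent and bounded. By (10), (14) and Lemma 3(b), their common mean is at distance $\lesssim1/n$ from $\mu$. Their average thus has expected squared distance $\lesssim1/n$ from $\mu$. This is Maurey's sampling argument (Pisier 1981).

Using this average as $m$ in (15) shows that Theorems 1(a) and 2(a) remain true when $\mathcal M_1$ is replaced by the convex hull of the list.
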